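# THE NUMBER OF TESTS NEEDED TO VERIFY A GRAPHICAL MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a conditional independence model is the least number of statements that generate it. It has four types: probabilistic, positive probabilistic, semi-graphoid and graphoid. We determine all four, up to a factor $O(\log^3 n)$, for every chain graph model over $n$ discrete variables (in the Lauritzen–Wermuth–Frydenberg sense), and so for every Bayesian network. The answers are two covering numbers of the graph, one for positive and one for arbitrary distributions. They are exact for undirected graphs and for chain graphs whose components can be ordered in only one way. For Bayesian networks of bounded degree, positive distributions require $\Theta(h+\log n)$ tests, where $h$ is the length of the longest stack of immoralities. Without positivity, such a network requires $\Omega(n)$ tests if it has a single root. Studený's conjecture that the four types coincide for decomposable models is false.

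**AMS classification:** 68T30, 62H05.
**Keywords:** Bayesian network, chain graph, complexity, semi-graphoid, relative completeness.

## 1 INTRODUCTION

A graphical model may assert exponentially many conditional independence statements. To verify it, one needs to test only a generating set. Geiger, Paz and Pearl [4] considered smallest generating sets, and Studený [12] named their size the *complexity* of the model. He distinguished four types. Two count the tests that are really needed, for arbitrary and for positive distributions. The other two count the tests needed if one may reason only by the semi-graphoid or the graphoid rules. In Section 4.3 of [12] he asked for formulas for graphical models and for a comparison of the types. He also conjectured that the types coincide for decomposable models.

One test per node suffices for a Bayesian network [14], while networks with hidden variables may need exponentially many [4]. Later work supplies shorter sufficient lists [6], or counts tests for the different problem of recognizing a graph under faithfulness [15]. As far as we know, the number needed for a given directed graph has not been determined, even approximately. For undirected graphs, classical results on statements involving all the variables are available [5, 10, 11]. With arrows, different statements concern different marginals, and implication between such statements is undecidable in general [7, 9].

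We attach two purely graphical numbers, $\beta(G)$ and $\rho(G)$, to a chain graph $G$ with $n$ nodes. Our main result (Theorems 2 and 3) is that its model satisfies

$$\beta(G)\le \mathrm{com}_{pos}\le \mathrm{com}_{gra}\le O(\log^3 n)\,\beta(G),$$
$$\rho(G)\le \mathrm{com}_{pro}\le \mathrm{com}_{sem}\le O(\log^3 n)\,\rho(G).$$

Thus no probabilistic argument can shorten the verification of a chain graph by more than this factor, compared with the semi-graphoid rules or, for positive distributions, the graphoid rules.

The second section fixes the concepts. The third shows that the independences of a lattice generated by $k$ ancestral sets follow from nearly $k$ statements. This is what allows tests on different marginals to be combined. The fourth section proves the main result, and the fifth treats sparse graphs and the conjecture. The sixth lists what remains open.

## 2 BASIC CONCEPTS

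Throughout, $N$ is a set of $n\ge2$ variables. Logarithms are binary, and constants in $O(\cdot)$ are absolute. Inclusion $\subset$ allows equality, and juxtaposition denotes union.

### 2.1 Complexity

A *triplet* $\langle A,B|C\rangle$ consists of disjoint subsets of $N$ with $A,B\ne\emptyset$.

**CONVENTION 1** Given a set $\mathcal I$ of triplets and sets with $X\cap Y\subset Z$, we say that $X\perp Y\,|\,Z$ *holds* if $\langle X\setminus Z,Y\setminus Z|Z\rangle\in\mathcal I$ or one of the first two sets is empty. This statement *dominates* $X'\perp Y'\,|\,Z'$ if $X'\subset XZ'$, $Y'\subset YZ'$ and $Z\subset Z'\subset XYZ$.

A *semi-graphoid* is a set of triplets closed under symmetry, domination (that is, decomposition and weak union) and *contraction*:

$$X\perp Y\,|\,Z\ \ \&\ \ X\perp W\,|\,YZ\ \longrightarrow\ X\perp YW\,|\,Z.$$

A *graphoid* is also closed under *intersection*, for disjoint sets:

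$$X\perp Y\,|\,WZ\ \ \&\ \ X\perp W\,|\,YZ\ \longrightarrow\ X\perp YW\,|\,Z.$$

**DEFINITION 1** For a set $\Sigma$ of triplets, $sem(\Sigma)$ and $gra(\Sigma)$ are the least semi-graphoid and the least graphoid containing it. The set $pro(\Sigma)$ consists of the triplets valid in every distribution on finite state spaces that satisfies $\Sigma$. The set $pos(\Sigma)$ is defined in the same way with strictly positive distributions. For each of these operations $c$ and each $c$-closed set $\mathcal M$,

$$\mathrm{com}_c(\mathcal M)=\min\{|\Sigma|\,;\ c(\Sigma)=\mathcal M\}.$$

### 2.2 Chain graphs and cuts

A *chain graph* $G$ over $N$ has lines and arrows. Its *components* are the connected components of the graph of lines. They must have an ordering $T_1,\dots,T_m$ in which every arrow leads to a later component. We call such an ordering *admissible* and write $N_j=T_1\cdots T_j$. Undirected graphs and acyclic directed graphs are special cases.

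A path is *descending* if it follows lines, or arrows in their direction. The set $An(X)$ consists of the nodes with a descending path to $X$, and $De(X)$ of the nodes with a descending path from $X$. Both contain $X$. A set $U$ is *ancestral* if $An(U)=U$.

For a component $T$ we put $an(T)=An(T)\setminus T$, and $pa(T)$ is the set of nodes with an arrow into $T$. For $Y\subset T$, the set $bd(Y)$ consists of the nodes outside $Y$ with a line or an arrow to $Y$.

The *moral graph* of an ancestral set $U$ joins two nodes of $U$ if they are adjacent in $G$ or are parents of the same component in $U$. The model $\mathcal M_G$ consists of the triplets $\langle A,B|C\rangle$ such that $C$ separates $A$ from $B$ in the moral graph of $An(ABC)$ [3].

Some strictly positive distribution satisfies exactly the triplets of $\mathcal M_G$ [13]. Hence all four complexities are defined, and we write them as $\mathrm{com}_c(G)$. By Lemma 4 of [12],

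$$\mathrm{com}_{pro}(G)\le\mathrm{com}_{sem}(G),\qquad \mathrm{com}_{pos}(G)\le\mathrm{com}_{gra}(G).$$

**DEFINITION 2** A triplet $\langle A,B|C\rangle$ is a *cut* if its *domain* $U=ABC$ is ancestral and the moral graph of $U$ has no edge between its *sides* $A$ and $B$.

Cuts belong to $\mathcal M_G$. Every triplet $\langle A,B|C\rangle\in\mathcal M_G$ is dominated by a cut with domain $An(ABC)$: take as one side all nodes joined to $A$ in the moral graph by paths avoiding $C$. So each of the four complexities is attained by a set of cuts (compare Lemma 8 of [12]). We often use the fact that a connected subset of the moral graph of $U$ which avoids $C$ lies within one side.

**LEMMA 1** The following holds in every semi-graphoid.

(i) Let $Q,Q'\subset W$ and $T\cap W=\emptyset$. If $T\perp W\,|\,Q$, $\;T\perp W\,|\,Q'$ and $Q\perp Q'\,|\,Q\cap Q'$, then $T\perp W\,|\,Q\cap Q'$.

(ii) Suppose that $P_j\subset N_{j-1}$ and $T_j\perp N_{j-1}\,|\,P_j$ for $j\le r$. Let $X,Y\subset N_r$ be unions of components, each of which contains $P_j$ whenever it contains $T_j$. Then $X\perp Y\,|\,X\cap Y$.

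(iii) For disjoint $L$ and $C$, the sets $E\subset L$ with $E\perp L\setminus E\,|\,C$ form a Boolean algebra $\mathcal B$. If $E'\subset E\in\mathcal B$ and $E'\perp E\setminus E'\,|\,C(L\setminus E)$, then $E'\in\mathcal B$.

**Proof:** (i) Contract $Q\perp Q'\,|\,Q\cap Q'$ with $Q\perp T\,|\,Q'$ to get $T\perp Q\,|\,Q\cap Q'$. Then contract with $T\perp W\,|\,Q$.

(ii) Let $X^\circ=X\setminus T_r$ and $Y^\circ=Y\setminus T_r$. By induction, $X^\circ\perp Y^\circ\,|\,X^\circ\cap Y^\circ$. If, say, $T_r\subset X$, then $T_r\perp Y^\circ\,|\,X^\circ$ by domination. Contraction gives $X\perp Y^\circ\,|\,X^\circ\cap Y^\circ$, which dominates the assertion.

(iii) The last claim follows by contraction with $E'\perp L\setminus E\,|\,C$. Applied to $E'=E\cap E''$ with $E''\in\mathcal B$, it gives closure under intersection. Closure under complements is symmetry. □

### 2.3 Local statements

If $X$ and $Y$ are ancestral, then $X\perp Y\,|\,X\cap Y$ is a cut or is trivial. A semi-graphoid has the *lattice property* if all these statements hold; compare the lattice models of [2]. By Lemma 1(ii), the property follows from statements $T_j\perp N_{j-1}\,|\,P_j$ with $P_j\subset an(T_j)$.

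**DEFINITION 3** A *local statement on* a set $X$ is a statement of one of two forms, where $T$ is a component:

- *outer:* $T\perp X\,|\,an(T)\setminus X$, provided that $X\subset an(T)\setminus pa(T)$;
- *inner:* $Y\perp X\setminus Y\,|\,An(T)\setminus X$, provided that $X\subset An(T)$, $Y\subset X\cap T$ and $bd(Y)\cap X=\emptyset$.

**LEMMA 2** Let a semi-graphoid have the lattice property, and let $\langle A,B|C\rangle$ be a cut. Suppose that all outer statements on subsets of $A$ and on subsets of $B$ hold, and that all inner statements on subsets of $AB$ hold. Then $A\perp B\,|\,C$.

**Proof:** Let $T$ be the last component of the domain $U$, and let $^\circ$ denote removal of $T$. By induction on $|U|$ we have $A^\circ\perp B^\circ\,|\,C^\circ$. Since $pa(T)$ is complete in the moral graph, we may assume $pa(T)\cap A=\emptyset$.

The lattice property gives $T\perp U^\circ\,|\,an(T)$. Contraction with the outer statement on $A\cap an(T)$ gives $T\perp U^\circ\,|\,an(T)\setminus A$, which dominates $A^\circ\perp T\,|\,B^\circ C^\circ$. Hence $A^\circ\perp B^\circ T\,|\,C^\circ$, and so $A^\circ\perp B\,|\,C$.

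Put $Y=A\cap T$ and $X=Y\cup(B\cap An(T))$. The statement $T\perp U^\circ\,|\,an(T)$ dominates $Y\perp U\setminus An(T)\,|\,An(T)\setminus Y$. Contract it with the inner statement $Y\perp X\setminus Y\,|\,An(T)\setminus X$. The result dominates $Y\perp B\,|\,A^\circ C$. A last contraction, with $A^\circ\perp B\,|\,C$, completes the proof. □

## 3 LATTICES OF ANCESTRAL SETS

Let $V_1,\dots,V_k$ be ancestral sets, where $k\le n^2$. Put

$$\sigma(v)=\{i\,;\ v\notin V_i\},\qquad W_t=\{v\,;\ |\sigma(v)|<t\}\quad(0\le t\le k+1).$$

The set $\sigma(v)$ can only grow along a descending path, so it is constant on components. Fix an admissible ordering along which $|\sigma|$ does not decrease, and put

$$P_j=\{u\in N_{j-1}\,;\ \sigma(u)\subset\sigma(T_j)\}=N_{j-1}\cap\bigcap\{V_i\,;\ T_j\subset V_i\}.$$

Call a set $X$ *$\sigma$-closed* if $v\in X$ and $\sigma(u)\subset\sigma(v)$ imply $u\in X$. Such sets are ancestral, and they are closed under union and intersection. Every $W_t$ is $\sigma$-closed.

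The next lemma uses random sampling of coordinates, a device familiar from hashing for the Hamming distance [8]. The point is that the bound depends on the width $c-a$ rather than on $k$.

**LEMMA 3** Let $0\le a<b<c\le k+1$. There is a family $\mathcal V$ of $O((c-a)\log^2n)$ $\sigma$-closed sets lying between $W_a$ and $W_c$ with the following property. Whenever $u\in W_b\setminus W_a$, $v\in W_c\setminus W_b$ and $\sigma(u)\not\subset\sigma(v)$, some $V\in\mathcal V$ contains $v$ but not $u$.

**Proof:** Call the nodes of $W_b\setminus W_a$ *lower* and those of $W_c\setminus W_b$ *upper*. Put

$$w=c-a,\quad p=\frac1{2w},\quad q=\lceil24w\ln n\rceil,\quad \ell=\lceil\log(qn^2)\rceil,\quad M=2\ell+1.$$

Choose $J\subset\{1,\dots,k\}$ by including each element independently with probability $p$, and let $f(x)=|\sigma(x)\cap J|$. Consider a lower node $u$ and an upper node $v$. The difference $\delta=|\sigma(v)|-|\sigma(u)|$ satisfies $0<\delta<w$.

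If $\sigma(u)\subset\sigma(v)$, then $f(v)-f(u)$ is binomial with parameters $\delta,p$. It exceeds $\ell$ with probability at most $(\delta p)^{\ell+1}\le2^{-\ell-1}$.

Otherwise, let $\alpha=|\sigma(u)\setminus\sigma(v)|\ge1$. Then $f(v)-f(u)=\xi-\xi'+\eta$, where the three terms are independent, $\xi$ and $\xi'$ are binomial with parameters $\alpha,p$, and $\eta$ is binomial with parameters $\delta,p$. Say that $J$ *catches* the pair if $f(v)-f(u)$ is congruent modulo $M$ to one of $-1,\dots,-\ell$.

Conditioning on all but one of the summands of $\xi-\xi'$ shows that $\xi-\xi'\not\equiv0\pmod M$ with probability at least $p$. The distribution of $\xi-\xi'$ is symmetric, and $\eta=0$ with probability at least $1/2$. So the pair is caught with probability at least $p/4=1/(8w)$.

Take $q$ independent copies of $J$. There are at most $n^2/4$ pairs, and

$$\tfrac14n^2\left(q\,2^{-\ell-1}+e^{-q/(8w)}\right)<1.$$

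Hence the copies can be fixed so that two things hold. Every pair with $\sigma(u)\subset\sigma(v)$ has $0\le f(v)-f(u)\le\ell$ for every copy. Every other pair is caught by some copy.

For each copy and each residue $r$ modulo $M$, put into $\mathcal V$ the set

$$V=W_a\cup\{x\,;\ \sigma(x)\subset\sigma(v')\text{ for some upper }v'\text{ with }f(v')\equiv r\}.$$

If a lower node $u$ belongs to $V$, then $r-f(u)$ is congruent to one of $0,\dots,\ell$. So if the copy catches $u,v$, the set with $r\equiv f(v)$ contains $v$ but not $u$. Finally, $|\mathcal V|\le qM=O(w\log^2n)$. □

**THEOREM 1** There is a set of $O(k\log^3n)$ cuts in whose semi-graphoid closure $T_j\perp N_{j-1}\,|\,P_j$ holds for every $j$.

**Proof:** For $k=0$ the statements are trivial. For $a<c$, let $H(a,c)$ be the assertion that

$$T_j\perp N_{j-1}\,|\,W_aP_j\quad\text{for all }T_j\subset W_c\setminus W_a.$$

We need $H(0,k+1)$. By Lemma 1(ii), $H(a,c)$ implies $X\perp Y\,|\,X\cap Y$ for all $\sigma$-closed $X,Y$ between $W_a$ and $W_c$. (For the components inside $W_a$, use the trivial statements $T_j\perp N_{j-1}\,|\,N_{j-1}$.)

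*One level.* Let $c=a+1$ and $L=W_c\setminus W_a$. Divide $L$ into classes according to $\sigma$, and number the classes with $\lceil\log n\rceil$ binary digits. For each digit, let $E$ be the union of the classes having $0$ there, and include the statement $E\perp L\setminus E\,|\,W_a$. It is a cut or trivial, since $W_aE$ and $W_c\setminus E$ are $\sigma$-closed.

By Lemma 1(iii), $E\perp L\setminus E\,|\,W_a$ then holds for every single class $E$. If $T_j\subset E$, then $W_aP_j=W_a(E\cap N_{j-1})$. So $H(a,a+1)$ follows by domination.

*Merging.* Suppose that $H(a,b)$ and $H(b,c)$ hold. Include the statements $V\perp W_b\,|\,V\cap W_b$ for $V$ in the family $\mathcal V$ of Lemma 3. Let $T_j\subset W_c\setminus W_b$, and put $T=T_jP_j\setminus W_b$.

Every $V\in\mathcal V$ that contains $T_j$ contains $T$, so $T\perp W_b\,|\,V\cap W_b$. By $H(a,b)$ and Lemma 1(i), we may intersect these conditioning sets. By Lemma 3, their intersection within $W_b$ is $W_a(P_j\cap W_b)$. The resulting statement dominates $T_j\perp W_b\,|\,W_aP_j$. Contraction with $T_j\perp N_{j-1}\,|\,W_bP_j$, which is part of $H(b,c)$, gives $H(a,c)$.

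*Counting.* Halve the interval from $0$ to $k+1$ recursively. The recursion has depth $O(\log n)$, and at each depth the widths $c-a$ add up to at most $k+1$. So the merging steps use $O(k\log^3n)$ cuts. The single levels use $O(k\log n)$. □

## 4 COMPLEXITY OF CHAIN GRAPH MODELS

### 4.1 Positive distributions

**DEFINITION 4** A triplet $\langle A,B|C\rangle$ *splits* a pair of nodes if one of them is in $A$ and the other in $B$. The number $\beta(G)$ is the least number of cuts such that every non-adjacent pair is split by one of them.

Every non-adjacent pair can be split. If $v\in T_j$ and $u\in N_j$, use the cut $\langle u,v|N_j\setminus uv\rangle$. In particular, $\beta(G)\le n^2$.

The following lemma extends the classical passage from pairwise to global Markov properties [3, 11].

**LEMMA 4** Let $\Sigma$ be a set of cuts that splits every non-adjacent pair, and let $\mathcal I$ be a graphoid containing $\Sigma$. Suppose that, for some admissible ordering,

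$$T_j\perp N_{j-1}\,|\,U\cap N_{j-1}\tag{1}$$

holds whenever $U$ is the domain of a cut in $\Sigma$ and $T_j\subset U$. Then $\mathcal M_G\subset\mathcal I$.

**Proof:** We show by downward induction on $j$ that

$$Y\perp N_j\setminus Y\,|\,bd(Y)\quad\text{for all }Y\subset T_j.\tag{2}$$

Let $v\in T_j$ and $u\in N_j$ be distinct and non-adjacent. Take a cut in $\Sigma$ that splits them. Let $U$ be its domain, and put $U_i=U\cap N_i$. The cut dominates $u\perp v\,|\,U_m\setminus uv$.

Suppose that $u\perp v\,|\,U_i\setminus uv$ holds, where $i>j$ and $T_i\subset U$. The nodes $u,v$ are not both parents of $T_i$. Write them as $x,y$ with $x\notin pa(T_i)$. Statement (2) for $Y=T_i$ dominates $x\perp T_i\,|\,U_{i-1}\setminus x$. Intersection gives $x\perp yT_i\,|\,U_{i-1}\setminus xy$, and so $u\perp v\,|\,U_{i-1}\setminus uv$. Repeating this step, we reach $u\perp v\,|\,U_j\setminus uv$.

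Statement (1) dominates $v\perp N_j\setminus U\,|\,U_j\setminus v$. Contraction and domination now give $u\perp v\,|\,N_j\setminus uv$. Apply intersection repeatedly, first over $u\in N_j\setminus(Y\cup bd(Y))$ and then over $v\in Y$. This yields (2).

The statements (2) imply the lattice property by Lemma 1(ii), and they dominate all local statements. By Lemma 2, all cuts belong to $\mathcal I$. □

Note that (1) is trivial if the domains of $\Sigma$ are nested. Indeed, the ordering can then be chosen so that every domain is one of the sets $N_i$.

**THEOREM 2** For every chain graph $G$ with $n$ nodes,

$$\beta(G)\le\mathrm{com}_{pos}(G)\le\mathrm{com}_{gra}(G)\le O(\log^3n)\,\beta(G).$$

If $G$ is undirected or has only one admissible ordering, then $\mathrm{com}_{pos}(G)=\mathrm{com}_{gra}(G)=\beta(G)$.

**Proof:** Let $u,v$ be non-adjacent. Make $u,v$ correlated bits with a positive joint distribution, and make all other variables independent uniform bits. This distribution violates exactly the triplets that split $u,v$, and one of these belongs to $\mathcal M_G$. So every positive probabilistic generator splits every non-adjacent pair. This gives the first inequality.

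Take $\beta(G)$ cuts as in Definition 4, and apply Theorem 1 to their domains. Since $P_j\subset U\cap N_{j-1}$ for every domain $U\supset T_j$, the resulting statements dominate (1). Lemma 4 gives the last inequality.

If the admissible ordering is unique, then all ancestral sets are nested. If $G$ is undirected, every cut can be enlarged to domain $N$ by adding the missing components to one side. In both cases Lemma 4 needs no additional cuts. □

For an undirected graph, $\beta(G)$ is the least number of complete bipartite subgraphs that cover the edges of the complement of $G$.

### 4.2 Arbitrary distributions

Without positivity, a dependence can be hidden by conditioning on a variable that already determines it. The next definition describes the obstacles that result. Informally, $K$ is the set of nodes that know a secret. The secret originates in $Z$, and the nodes of $S$ obtain it in a way that the graph forbids.

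**DEFINITION 5** Let $S\neq\emptyset$ and $Z$ be disjoint subsets of $K\subset N$. A cut $\langle A,B|C\rangle$ *detects* $(K,S,Z)$ if $C\cap K=\emptyset$, both sides meet $K$, and the domain meets $S$. The triple is a *leak* if:

1. every node of $K$ is reached from $SZ$ by a descending path within $K$;
2. $Z$ is empty or, for every $s\in S$, is a connected subset of the moral graph of $An(s)$;
3. some cut detects it.

The number $\rho(G)$ is the least number of cuts such that every leak is detected by one of them.

By condition 1, if a cut with domain $U$ detects a leak, then every node of $K\cap U$ is on the same side as some node of $SZ$.

**LEMMA 5** For every leak there is a distribution that violates exactly those cuts which detect the leak.

**Proof:** If $Z=\emptyset$, let all nodes of $K$ carry the same uniform bit, and let the other nodes be constant. A cut is violated exactly when $C\cap K=\emptyset$ and both sides meet $K$. Its domain then meets $S$ by condition 1.

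Now let $z_0\in Z$. Take independent uniform bits $e_z$ for $z\in Z$, and put $e_s=e_{z_0}$ for $s\in S$. For $y\in K\setminus SZ$ put $e_y=e_{y'}$, where $y'$ precedes $y$ on a shortest descending path from $SZ$ within $K$.

For every $y\in N$, let $d_y$ be the list of the sums $e_z+e_{z'}$ modulo 2 over all edges $zz'$ of the moral graph of $An(y)$ with both ends in $Z$. The variable at $y$ is $(d_y,e_y)$ if $y\in K$, and $d_y$ otherwise. Let $\langle A,B|C\rangle$ be a cut with domain $U$.

*Suppose that the cut detects the leak.* Say $s\in S\cap A$ and $y\in K\cap B$. By condition 2, the variable at $s$ determines all the bits, including $e_y$. Flipping all the bits leaves the variables in $C$ unchanged. Thus $e_y$ is a function of each side but is uniform given $C$, and the cut is violated.

*Suppose that the cut does not detect the leak.* The marginal on $U$ is uniform on a linear space. It suffices to define this space by equations each of which involves only $AC$ or only $BC$, for then the marginal factorizes. Consider the following equations within $U$.

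(a) $e_y=e_{y'}$ for $y\in K\setminus SZ$.

(b) If there is a line or an arrow from $u$ to $y$, then each entry of $d_u$ equals the corresponding entry of $d_y$.

(c) Let $T$ be a component, and let $z,z'\in Z\cap(T\cup pa(T))$ be adjacent in the moral graph of $An(T)$. Then the entry $zz'$ of $d_t$ equals $e_z+e_{z'}$, for one chosen node $t\in T$.

(d) $e_s=e_{z_0}$ for $s\in S$.

They define the space, since (b) carries each entry fixed in (c) to all the lists in which it occurs.

Equations (a) and (b) involve two adjacent nodes, so they have the required form. In (c), choose $t\in\{z,z'\}$ if one of these nodes lies in $T$. Otherwise choose $t\in C$ if possible. If this is impossible too, then $T$ lies in one side and $pa(T)$ misses the other, so any $t$ will do.

It remains to treat (d) when $S\cap U\ne\emptyset$. In that case $Z\subset U$. If $K\cap C=\emptyset$, then $K\cap U$ lies in one side, and (d) has the required form. Otherwise take $y\in K\cap C$. Equations (a) imply $e_y=e_o$ for some $o\in SZ$.

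- If $o\in S$, replace (d) by $e_y=e_{z_0}$ and the equations $e_s=e_y$.
- If $o\in Z$, replace (d) by the equations saying that $e_s+e_y$ is the sum of the entries of $d_s$ along a path from $z_0$ to $o$ within $Z$.

Given (a)–(c), the new equations are equivalent to (d). Each involves only $y\in C$ and one other node. □

The converse is that leaks are the only obstacles once the lattice property is available.

**LEMMA 6** Let $\Sigma$ be a set of cuts that detects every leak. Every semi-graphoid that contains $\Sigma$ and has the lattice property contains $\mathcal M_G$.

**Proof:** By Lemma 2, it suffices to prove all local statements. Suppose that one fails, and let $X$ be an inclusion-minimal set on which a local statement fails. Let $F$ be the set of components whose outer statement on $X$ is defined and fails.

*Claim.* Let $\langle A,B|C\rangle\in\Sigma$ have domain $U$. Let $W$ be ancestral with $X\subset W\subset U$, and let $K\supset X$ be disjoint from $C$. Suppose that every component $T\subset U\setminus W$ either lies in $K$, or satisfies $T\notin F$ and $K\cap(T\cup pa(T))=\emptyset$. Then

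$$A\perp X\cap B\,|\,W\setminus X.$$

To prove this, note that $E=U\setminus WK$ is a union of components whose parents lie in $WE$. Go through them in an admissible order. Let $T$ be one of them, and let $Q$ be the union of $W$ and the earlier ones. The set $Q$ is ancestral and contains $an(T)$, so $T\perp Q\,|\,an(T)$ by the lattice property.

The outer statement of $T$ on $X\cap an(T)$ holds: by minimality if this set is smaller than $X$, and because $T\notin F$ otherwise. Contraction gives $T\perp Q\,|\,an(T)\setminus X$, which dominates $T\perp X\,|\,Q\setminus X$. Contracting these statements in turn gives $E\perp X\,|\,W\setminus X$.

Since $C\subset U\setminus K\subset(W\setminus X)E$, the cut dominates $A\perp X\cap B\,|\,(W\setminus X)E$. One more contraction proves the claim.

*Case 1: all inner statements on $X$ hold.* Then $F\neq\emptyset$.

For each $T\in F$, the set $X$ is connected in the moral graph of $an(T)$. Otherwise divide it into non-empty parts $X_1,X_2$ with no edge between them. Lemma 2 gives $X_1\perp X_2\,|\,an(T)\setminus X$. The outer statements of $T$ on $X_1$ and on $X_2$ hold by minimality. Lemma 1(i) then gives its outer statement on $X$, a contradiction.

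For $T\in F$, let $R_T$ be the set of nodes reached from $X$ by descending paths that avoid $pa(T)$. Let $R$ be inclusion-maximal among these sets. Let $S$ be the union of those $T\in F$ with $R_T=R$, and put $K=R\cup De(S)$.

Then $(K,S,X)$ is a leak. Conditions 1 and 2 are clear. For condition 3, take the earliest component $T\subset S$ and the cut $\langle T,an(T)\setminus pa(T)|pa(T)\rangle$.

Let $\langle A,B|C\rangle\in\Sigma$ detect this leak, and let $U$ be its domain. As $U$ meets $S$, it contains the connected set $X$. So we may assume $X\subset B$. Then $A$ meets $S$, and hence contains a component $T\subset S$.

We check the claim's hypothesis for $W=an(T)$. Let $T'\subset U\setminus W$ be a component.

- If $T'\cup pa(T')$ meets $De(S)$, then $T'\subset K$.
- If it meets $R=R_T$, then $T'\subset R$, because $T'$ is disjoint from $pa(T)$.
- If it meets neither, then $T'\notin F$. For otherwise $R_{T'}\supset R$, and the maximality of $R$ would give $T'\subset S$.

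The claim now yields $T\perp X\,|\,an(T)\setminus X$, contrary to $T\in F$.

*Case 2: an inner statement $Y\perp X\setminus Y\,|\,W\setminus X$ fails, where $W=An(T)$.* Let $\Gamma$ be the graph induced on $X$ by the moral graph of $W$. It is disconnected, since $\emptyset\ne Y\neq X$ and no edge of $\Gamma$ leaves $Y$. We first observe that

$$X_1\perp X\setminus X_1\,|\,W\setminus X\quad\text{fails for every non-empty proper subset }X_1\text{ of }X.\tag{3}$$

Suppose that it holds, and put $X_2=X\setminus X_1$. By minimality, the inner statements $Y\cap X_i\perp X_i\setminus Y\,|\,W\setminus X_i$ hold. Apply Lemma 1(iii) with $L=X$ and $C=W\setminus X$. Both sets $Y\cap X_i$ belong to the Boolean algebra, and so does their union $Y$. This is a contradiction.

Next, $X\setminus T$ lies in a single connected part of $\Gamma$. Otherwise, as $pa(T)$ is complete in the moral graph, some connected part $X_1$ meets $X\setminus T$ but not $pa(T)$. It is then disjoint from $T$. Since $X\setminus T\ne X$, minimality and Lemma 2 give

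$$X_1\perp X\setminus X_1T\,|\,an(T)\setminus X.$$

Contract this with the outer statement of $T$ on $X_1$. The result dominates $X_1\perp X\setminus X_1\,|\,W\setminus X$, contrary to (3).

Let $Z$ be a connected part of $\Gamma$ that contains $X\setminus T$. Let $S$ be the union of $X\setminus Z$ and all components in $F$. These components lie outside $W$, because their ancestors include $X$ and therefore $T$. Let $K$ consist of $X$ and of $De(T')$ for all components $T'$ outside $W$ that belong to $F$ or have a parent in $X$.

We have $K\cap W=X$, and $W\subset An(s)$ for every $s\in S$. Thus $(K,S,Z)$ is a leak, detected by $\langle X\setminus Z,Z|W\setminus X\rangle$.

Let $\langle A,B|C\rangle\in\Sigma$ detect it. The domain $U$ contains $W$, and we may assume $Z\subset B$. Then $A$ meets $S$. By the definition of $K$, the claim applies to every ancestral set between $W$ and $U$.

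If $A$ meets $X$, the claim for $W$ gives $X\cap A\perp X\cap B\,|\,W\setminus X$, contrary to (3). Otherwise $X\subset B$, and $A$ contains some $T'\in F$. The claim for $an(T')$ then gives the outer statement of $T'$ on $X$, contrary to $T'\in F$. □

**THEOREM 3** For every chain graph $G$ with $n$ nodes,

$$\rho(G)\le\mathrm{com}_{pro}(G)\le\mathrm{com}_{sem}(G)\le O(\log^3n)\,\rho(G).$$

If $G$ is undirected or has only one admissible ordering, then $\mathrm{com}_{pro}(G)=\mathrm{com}_{sem}(G)=\rho(G)$.

**Proof:** The distribution of Lemma 5 violates a cut, by condition 3. So a probabilistic generator consisting of cuts must detect every leak. This gives the first inequality.

Let $\Sigma$ be a set of $\rho(G)$ cuts that detects every leak. Call $u,v$ *incomparable* if $u\notin An(v)$ and $v\notin An(u)$. For such a pair, $(De(uv),uv,\emptyset)$ is a leak, detected by $An(u)\perp An(v)\,|\,An(u)\cap An(v)$.

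A cut $\langle A,B|C\rangle\in\Sigma$ that detects this leak has $u$ and $v$ on opposite sides, say $u\in A$ and $v\in B$. Descending paths from $u$ and $v$ avoid $C$, so $u\notin An(B)$ and $v\notin An(A)$.

Hence, among the sets $An(A)$ and $An(B)$ arising from $\Sigma$, we can select $k\le\min\{2\rho(G),n^2\}$ with the following property. For every ordered incomparable pair $(u,v)$, one of them contains $v$ but not $u$.

Apply Theorem 1 to these sets. No node of $P_j$ is incomparable with the nodes of $T_j$, so $P_j\subset an(T_j)$. Thus $O(k\log^3n)$ additional cuts give the lattice property. Lemma 6 gives the last inequality.

If the admissible ordering is unique, the lattice property is trivial and no additional cuts are needed.

If $G$ is undirected, enlarge the cuts of $\Sigma$ to domain $N$; they still detect every leak. In $sem(\Sigma)$ consider the Boolean algebra of Lemma 1(iii), with $L=N$ and $C=\emptyset$. Suppose that one of its atoms $K$ is disconnected in $G$. Then $(K,K,\emptyset)$ is a leak, and a cut detecting it dominates $K\cap A\perp K\setminus A\,|\,N\setminus K$. This puts $K\cap A$ in the algebra, which is impossible. So all atoms are connected, and every union of components belongs to the algebra. The lattice property follows by domination. □

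For an undirected graph, $\rho(G)$ is the least number of cuts with domain $N$ such that every disconnected set avoids the separator $C$ and meets both sides of one of them. The equality $\mathrm{com}_{pro}=\mathrm{com}_{sem}$ in this case also follows from the completeness theorems of [5, 10].

## 5 SPARSE GRAPHS

For acyclic directed graphs of bounded degree, the positive complexity can be read off the graph up to a constant factor.

**DEFINITION 6** An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ non-adjacent. A sequence of immoralities $a_i\to c_i\leftarrow b_i$ is a *stack* if $c_i\in An(a_{i+1}b_{i+1})$ for all consecutive indices. Let $h(G)$ be the greatest length of a stack.

**THEOREM 4** Let $G$ be an acyclic directed graph with $n$ nodes, and let $\Delta\ge1$.

(i) If every node is adjacent to at most $\Delta$ others, then

$$\max\Big\{h(G),\ \log\frac n{\Delta+1}\Big\}\le\mathrm{com}_{pos}(G)\le\mathrm{com}_{gra}(G)\le(\Delta^4+1)\,h(G)+O(\Delta^2\log n).$$

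(ii) If every node has at most $\Delta$ children and some node has $D$ proper descendants, then $\mathrm{com}_{pro}(G)\ge D/\Delta-1$.

**Proof:** (i) In a stack, the domain of a cut splitting $a_i,b_i$ contains $c_1,\dots,c_{i-1}$ but not $c_i$. So these cuts are distinct, and $\beta(G)\ge h(G)$.

There are also at least $n/(\Delta+1)$ pairwise non-adjacent nodes. They have distinct patterns of membership in the first sides of the cuts of Definition 4. Thus $2^{\beta(G)}\ge n/(\Delta+1)$.

For the upper bound, we split all non-adjacent pairs by cuts with nested domains and apply Lemma 4. Let $\Gamma$ be the moral graph of $N$. Its degrees are at most $\Delta^2$.

For the pairs that are non-adjacent in $\Gamma$ we use Alon's covering argument [1]. Put each node into $A$ independently with probability $1/(\Delta^2+2)$. Let $B$ consist of the remaining nodes that have no $\Gamma$-neighbour in $A$. A given non-adjacent pair is split with probability at least $1/(e(\Delta^2+2))$. Hence $O(\Delta^2\log n)$ cuts with domain $N$ split all these pairs.

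It remains to split the non-adjacent pairs that have a common child. Let the *level* of $v$ be the greatest length of a stack whose last collider $c_i$ lies in $An(v)$, and $0$ if there is none. The nodes of level at most $t$ form an ancestral set $U_t$. A common child of two non-adjacent nodes has a higher level than both.

Colour the nodes with $\Delta^4+1$ colours so that distinct nodes at distance at most two in $\Gamma$ have different colours. For each colour and each $t<h(G)$, let $A$ be the set of nodes of that colour and of level $t$. Let $B$ consist of the nodes of $U_t\setminus A$ that are not adjacent in $G$ to $A$. Common children of $A$ and $B$ lie outside $U_t$. So $\langle A,B|U_t\setminus AB\rangle$ is a cut whenever both sides are non-empty.

Let $a,b$ be non-adjacent with a common child, where $a$ has level $t$ and $b\in U_t$. Then $t<h(G)$. By the colouring, $b$ neither has the colour of $a$ nor is adjacent to another node of that colour. So the cut for this colour and level splits $a,b$.

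(ii) Let $x$ have $D$ proper descendants. At least $D-\Delta$ of them are not its children. For such a node $v$, let $R_v$ be the set reached from $x$ by directed paths avoiding $pa(v)$. Then $(R_v\cup De(v),v,x)$ is a leak, detected by $\langle v,an(v)\setminus pa(v)|pa(v)\rangle$.

Fix a cut that detects at least one of these leaks, with $x\in B$, say. Every $v$ whose leak it detects lies in $A$. Fix a node $p\in C$ that is reached from $x$ by a directed path whose other nodes lie in $B$. One exists, since a directed path from $x$ to $v$ must leave $B$ through $C$.

For every such $v$, the other nodes of this path are not parents of $v$, so they lie in $R_v$. But $p\in C$ gives $p\notin R_v$, and therefore $p\in pa(v)$. Thus the cut detects at most $\Delta$ of the leaks, and $\rho(G)\ge(D-\Delta)/\Delta$. □

In particular, for bounded-degree networks with a single root and arbitrary distributions, the linear bound of Verma and Pearl [14] has the right order.

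**EXAMPLE 1** The undirected path $1-2-\cdots-n$ is chordal, and it has the same model as the directed path. Theorem 4(ii) gives $\mathrm{com}_{pro}\ge n-2$. The $n-2$ statements $i\perp\{1,\dots,i-2\}\,|\,i-1$, for $3\le i\le n$, generate the model [14]. As $h=0$, we obtain

$$\mathrm{com}_{pro}=\mathrm{com}_{sem}=n-2,\qquad \mathrm{com}_{pos}=\mathrm{com}_{gra}=\Theta(\log n).$$

So the conjecture of [12] on decomposable models fails, with an exponential gap. It fails already for $n=5$. There $\mathrm{com}_{pro}=3$, while the two cuts $\langle12,45|3\rangle$ and $\langle3,15|24\rangle$ split all non-adjacent pairs.

**EXAMPLE 2** Join two undirected paths $a_1-\cdots-a_r$ and $b_1-\cdots-b_r$ by the paths $a_i-x_i-y_i-b_i$. This graph has $n=4r$ nodes and degrees at most three. A similar example with bidirected edges appears in [4].

Let $C$ contain exactly one of $x_i,y_i$ for each $i$. Then $N\setminus C$ is disconnected, but no proper subset of $C$ disconnects the graph. So the leak $(N\setminus C,N\setminus C,\emptyset)$ is detected only by cuts with separator $C$. Hence $\mathrm{com}_{pro}\ge2^{n/4}$. The random cuts in the proof of Theorem 4 give $\mathrm{com}_{gra}=O(\log n)$.

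This confirms, in the worst case, the expectation in [12] that undirected models have larger probabilistic complexity than acyclic directed ones.

## 6 CONCLUSIONS

Up to a factor $O(\log^3n)$, the four complexities of a chain graph model reduce to two covering numbers. Both numbers can be found by finite search. The probabilistic complexities can therefore be approximated by an algorithm, although the implication problem that defines them is undecidable in general. Three matters remain open.

### 6.1 The logarithmic factor

We have not obtained exact formulas for all acyclic directed graphs, and we do not know whether the factor can be replaced by a constant. The whole loss occurs in Theorem 1. Any improvement there carries over to Theorems 2 and 3.

### 6.2 Cost of computation and of testing

We give no efficient algorithm for $\beta(G)$ or $\rho(G)$ in general. Also, complexity counts statements and not samples. The statements in a short generator may involve many variables, and the statistical cost of testing them is a separate question.

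### 6.3 Hidden variables

Our proofs use the fact that the marginal on an ancestral set is described by the induced chain graph. It would be interesting to know whether a polylogarithmic comparison of the types also holds for the embedded Bayesian networks of [4].
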